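\documentclass[preprint,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\off}{\operatorname{off}}

\begin{document}
\begin{frontmatter}
\title{Counting asymmetric communities in directed networks\\ below the global spectral threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The senders and receivers of a directed network may form very different numbers of communities. Under the stochastic co-block model, Qing (2025) estimates these numbers $K_s$ and $K_r$ in dense networks when the signal-to-noise ratio $\Lambda$ is much larger than $K_{\max}^2$, where $K_{\max}=\max(K_s,K_r)$. That analysis relies on exact recovery of the labels. We give a polynomial-time estimator that needs no recovery hypothesis and no rank condition, and that allows sparse networks. It is consistent when $\Lambda\ge CK_sK_r$. For communities of comparable sizes, it is consistent already when
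\[
\Lambda\ge C\Big(K_{\max}\log n+K_{\min}\sqrt{\min(K_sK_r,\ n\log n)}\Big).
\]
For unequal community numbers this can be polynomially below the level at which a missing community affects the norm of the residual matrix to first order. The estimator learns a distance between nodes by repeating a spectral step on shrinking neighborhoods. We also prove lower bounds. When the community numbers grow polynomially, the first term is necessary for every estimator, up to its logarithm. The second is necessary for low-degree polynomial tests, up to logarithms in general and up to a constant when $K_sK_r\le n^{1-\epsilon}$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
A node of a directed network acts in two ways. An article cites and is cited, and an account follows and is followed. Nodes that send alike need not receive alike, and one of the two groupings can be much finer than the other. The stochastic co-block model (ScBM) of \citet{rohe} describes this with $K_s$ sender communities and $K_r$ receiver communities. Standard co-clustering methods take both numbers as input \citep{rohe,zhou}, so they have to be estimated first.

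For undirected networks, the number of communities can be chosen by likelihood \citep{wang}, cross-validation \citep{chen}, spectral methods \citep{le} or goodness-of-fit tests \citep{lei}. \citet{watanabe} extended the last approach to rectangular arrays with fixed numbers of clusters. Our starting point is \citet{qing25}, whose sequential test DiGoF uses the largest singular value of a residual matrix and allows growing community numbers. Theorem 3 of that paper states consistency when the edge probabilities are bounded away from $0$ and $1$, no community is too small, and
\begin{equation}\label{eq:qing}
K_{\max}^2\max(\log n,\delta_n^{-2})/n\to0,
\end{equation}
where $\delta_n$ is the separation between communities. Its proof uses a clustering routine that recovers all labels exactly. \citet{qing26} carries the method to multi-layer networks. \citet{yang} prove consistency of a penalized cross-validation method for sparse bipartite networks. They allow unequal sides and degrees of order $\log n$, which we do not treat. With $n$ nodes on each side and edge probabilities of order $\rho$, their main theorem requires conditions on the singular values and vectors of the block matrix, and at least $n\rho\gg K_s^4K_r^4$.

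Computational limits are better understood for recovering labels than for counting them \citep{luo,chin,even}. For $n$ Gaussian points in dimension $n$ with $K$ clusters, the low-degree threshold for the squared separation is $\min(K,\sqrt n)$, up to logarithms \citep{even}. That paper also gives biclustering lower bounds for independent Gaussian block means. Low-degree lower bounds for counting were obtained in undirected planted models by \citet{rush}, \citet{kothari} and \citet{skeja}. To our knowledge, it has not been determined how the signal needed for counting depends on two different community numbers. We make three contributions.
\begin{itemize}
\item We construct a test of whether two nodes share a sender community. For $K_s\ge K_r\ge\log n$ and comparable community sizes, it needs a normalized squared Euclidean separation of order $\sqrt{K_sK_r}$, rather than $K_s$. The receiver communities need not be recoverable (Theorems \ref{thm:null} and \ref{thm:power}).
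\item We obtain a polynomial-time estimator of $(K_s,K_r)$ whose range of consistency strictly contains \eqref{eq:qing} (Theorem \ref{thm:main}). Take a dense network with comparable community sizes, $K_{\max}=n^x$ and $K_{\min}=n^y$, where $0<y\le x<1$ and $y<1/2$. The required exponent of $n\delta_n^2$ falls from $2x$ to
\begin{equation}\label{eq:exp}
\max\Big\{x,\ \min\Big(\frac{x+3y}{2},\ y+\frac12\Big)\Big\},
\end{equation}
and the restriction $x<1/2$ disappears.
\item We show that the exponent \eqref{eq:exp} cannot be lowered in the low-degree framework (Theorem \ref{thm:ld}). In the range $x\ge3y$, it cannot be lowered by any estimator (Theorem \ref{thm:it}).
\end{itemize}

\section{Model formulation and problem statement}
This section fixes the model, the estimation problem and the assumptions. Throughout, $L=\log n$, $K_{\max}=\max(K_s,K_r)$ and $K_{\min}=\min(K_s,K_r)$. The Euclidean and spectral norms are written $\|\cdot\|$, and $P_V$ is the orthogonal projection onto $V$. For a matrix $X$, $X_i$ is its $i$th row viewed as a vector, and $X_S$ is the submatrix with rows in $S$.

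\subsection{Stochastic co-block model}
\begin{defin}[ScBM]
Fix labels $g^s\in[K_s]^n$ and $g^r\in[K_r]^n$, and a matrix $B\in[0,1]^{K_s\times K_r}$ with distinct rows and distinct columns. The adjacency matrix $A$ has zero diagonal. Its other entries are independent, with $A(i,j)\sim\mathrm{Bernoulli}(B(g^s(i),g^r(j)))$.
\end{defin}

\subsection{Core problem}
We want to recover $(K_s,K_r)$ from $A$ in polynomial time. We use the separation of \citet{qing25},
\[
\delta_n=\min\Big\{\min_{k\ne k'}\max_l|B(k,l)-B(k',l)|,\ \min_{l\ne l'}\max_k|B(k,l)-B(k,l')|\Big\}.
\]
Given an upper bound $\rho$ on the entries of $B$, the signal-to-noise ratio is
\[
\Lambda=n\delta_n^2/\rho .
\]
If $K_s=K_r=1$, we set $\delta_n=\rho$. Thus always $\delta_n\le\rho$ and $\Lambda\le n\rho$.

\subsection{Theoretical assumptions}
\begin{assum}[Sparsity]\label{a1}
A number $\rho\le1$ with $\max_{k,l}B(k,l)\le\rho$ is given, and $n\rho\ge K_{\max}L^4$.
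\end{assum}
No lower bound on the entries of $B$ is imposed. Under \eqref{eq:qing}, the choice $\rho=1$ is admissible for large $n$, and our estimator then has no input other than $A$.

\begin{assum}[No small community]\label{a2}
For a constant $c_0>0$, each sender community has at least $c_0n/K_s$ nodes and each receiver community has at least $c_0n/K_r$ nodes.
\end{assum}
This is Assumption 2 of \citet{qing25}. It permits a few very large communities, and these turn out to matter. On the side with $K_{\max}$ communities, define the imbalance
\[
\beta=\frac{\text{average size of the $K_{\min}$ largest communities}}{n/K_{\max}}\in\Big[1,\frac{K_{\max}}{K_{\min}}\Big].
\]
For communities of comparable sizes, $\beta=O(1)$.

Constants $C,c>0$, and those implicit in $O(\cdot)$, depend only on $c_0$. We take $n$ large in terms of $c_0$.

\section{A pairwise test from local spectral steps}\label{sec:test}
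This section builds a test of whether two nodes belong to the same sender community. To see why a new statistic is needed, take equal community sizes and merge two sender communities that differ by $\delta_n$ on one receiver community. The mean of $A$ changes by about $\delta_nn/\sqrt{K_sK_r}$ in norm. This is negligible against the noise level $\sqrt{n\rho}$ when $\Lambda\ll K_sK_r$. We call $K_sK_r$ the global spectral threshold. To go below it, we use Gram matrices of few rows: with $s$ rows, the noise has norm of order $\rho\sqrt{ns}$ instead of $\rho n$. The difficulty is to find the right rows.

\subsection{Construction of the test statistic}
\emph{Folds.} Let $t_*=\lceil L\rceil$. Put $f_t=1/((t+1)(t+2))$ for $0\le t<t_*$, and $f_{t_*}=1/(t_*+1)$. Place each node independently in fold $I_t$ with probability $f_t$. Let $X$ be $A$ with the columns in $I_0$ set to zero.

\emph{Gram matrix.} For distinct $i,j$ in the same fold $I_t$, define
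\[
\psi(i,j)=\max_{u\in I_t\setminus\{i,j\}}|\langle X_i-X_j,X_u\rangle|,\qquad G(i,j)=\langle X_i,X_j\rangle.
\]
Set $G(i,i)=\langle X_i,X_{i'}\rangle$, where $i'\in I_t\setminus\{i\}$ minimizes $\psi(i,\cdot)$. This removes the noise variance from the diagonal. On the negligible event that a fold has fewer than three nodes, all outputs are defined arbitrarily.

\emph{Trimmed projections.} For a subspace $V\subseteq\mathbb R^n$ of dimension $d$, define
\[
J_V=\Big\{j:\|P_Ve_j\|>\frac{\sqrt{\rho d}}{50L}\Big\},\qquad
|x|_V=\Big\|P_V\sum_{j\notin J_V}x_je_j\Big\|,\qquad
R(d,\lambda)=4\sqrt{\rho(d+\lambda)}.
\]
Dropping the coordinates in $J_V$ stops a single edge of a sparse row from dominating. For a family $\mathcal V_t$ of subspaces, define the seminorm
\[
\|x\|_t=\max_{V\in\mathcal V_t}\frac{|x|_V}{R(\dim V,6L)},
\]
which is zero if the family is empty. Algorithm \ref{alg:learn} builds these families.

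\begin{algorithm}[H]
\caption{Learning the seminorm}\label{alg:learn}
\begin{algorithmic}[1]
\State $\mathcal V_{t_*}\gets\emptyset$
\For{$t=t_*,\dots,1$}
\State $\mathcal V_{t-1}\gets\mathcal V_t$
\For{$i\in I_t$}
\State $S\gets\{j\in I_t:\|X_i-X_j\|_t\le4t+2\}$
\For{$d=1,\dots,|S|$}
\State Let $U$ hold orthonormal eigenvectors for the $d$ largest eigenvalues of $G(S,S)$
\State Add the column space of $X_S^\top U$ to $\mathcal V_{t-1}$
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

At most $n^2$ subspaces are produced. With $\xi=5(\rho\sqrt{nL}+L)$, the test statistic for distinct $i,j\in I_0$ is
\[
\hat T(i,j)=\max\big\{\|X_i-X_j\|_0,\ \psi(i,j)/\xi\big\}.
\]

\begin{rem}[Origin of the ingredients]
Projecting fresh rows onto a learned subspace is the method of \citet{mcsherry} and \citet{vu}. The dissimilarity $\psi$ comes from \citet{zhang}, and a nearest-neighbor correction of the diagonal is used by \citet{bunea}. Spectral steps on subsets or neighborhoods appear in \citet{kannan}, \citet{arias} and \citet{liu}. Our contribution is the recursion showing that the rank bound $K_r$ forces the neighborhoods to shrink. It works even when the row space of the mean cannot be estimated consistently.
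\end{rem}

\subsection{Behavior under the null and the alternative}
All probabilities below include the randomness of the folds.
\begin{thm}\label{thm:null}
Under Assumptions \ref{a1} and \ref{a2}, with probability $1-O(n^{-3})$, $\hat T(i,j)\le2$ for all distinct $i,j\in I_0$ with $g^s(i)=g^s(j)$.
\end{thm}

The power depends on the Euclidean separation
\begin{equation}\label{eq:Delta}
\Delta^2=\min_{k\ne k'}\sum_{j=1}^n\big(B(k,g^r(j))-B(k',g^r(j))\big)^2\ \ge\ \frac{c_0\rho\Lambda}{K_r}.
\end{equation}
\begin{thm}\label{thm:power}
There is $C_0=C_0(c_0)$ with the following property. Let Assumptions \ref{a1} and \ref{a2} hold, let $K_s\ge K_r$, and put $\kappa=K_r+L$. Suppose that
\[
\Delta^2\ge C_0\rho\big(\sqrt{\beta K_s\kappa}+\kappa\big)\qquad\text{or}\qquad\Delta^2\ge C_0\xi .
\]
Then, with probability $1-O(n^{-3})$, $\hat T(i,j)>2$ for all $i,j\in I_0$ with $g^s(i)\ne g^s(j)$.
\end{thm}
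\begin{proof}[Proof intuition]
Take equal sizes, $\Delta^2=C\rho\sqrt{K_sK_r}$, and ignore the fold proportions. Suppose a community can still be confused with $j$ others. The Gram matrix of these communities has noise of order $\rho n\sqrt{j/K_s}$. The signal has rank at most $K_r$, so the spectral step misses at most $K_r$ times this amount in squared Frobenius norm. A community that remains confusable accounts for about $\Delta^2n/K_s$ of what is missed. Hence $j$ drops to about $\sqrt{jK_r}/C$. Once $j$ is of order $K_r$, the spectral norm bound separates all the remaining communities. The full proof is in \ref{app:A}.
\end{proof}

\section{Estimation of community numbers}
We now turn the test into an estimator. It combines three counts, none of which overestimates with high probability. We can therefore take their maximum without knowing which side is finer or which regime holds.

\subsection{The algorithm}
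\emph{Local count.} Join $i,j\in I_0$ if $\hat T(i,j)\le2$. Let $N_1(A)$ be the number of connected components.

\emph{Transferred count.} Join $j,j'\in I_0$ if, for every component $\Gamma$ of the preceding graph,
\begin{equation}\label{eq:transfer}
\Big|\sum_{i\in\Gamma\setminus\{j,j'\}}\big(A(i,j)-A(i,j')\big)\Big|\le5\big(\sqrt{\rho|\Gamma|L}+L\big).
\end{equation}
Let $N_2(A)$ be the number of components of this second graph.

\emph{Global count.} For $d,h\in[n]$, let $V$ be spanned by the top $d$ right singular vectors of $X_{[n]\setminus I_0}$, and let $R=R(d,6\log(en/h))$. As in density-based clustering \citep{ester}, call $i\in I_0$ a core node if $|X_i-X_j|_V\le2R$ for at least $h$ nodes $j\in I_0$. Join core nodes $i,j$ if $|X_i-X_j|_V\le6R$. Let $N_3(A)$ be the largest number of components over all $d$ and $h$.

The estimator, which is computable in polynomial time, is
\[
\hat K_s=\max\{N_1(A),N_3(A),N_2(A^\top)\},\qquad
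\hat K_r=\max\{N_1(A^\top),N_3(A^\top),N_2(A)\}.
\]

\subsection{Estimation consistency}
\begin{thm}\label{thm:main}
Under Assumptions \ref{a1} and \ref{a2}, $\PP(\hat K_s\le K_s,\ \hat K_r\le K_r)=1-O(n^{-3})$. Moreover, there is $C_*=C_*(c_0)$ such that
\[
\PP\big((\hat K_s,\hat K_r)=(K_s,K_r)\big)=1-O(n^{-3})
\]
whenever
\begin{equation}\label{eq:main}
\Lambda\ge C_*\min\Big\{K_sK_r,\ \ K_{\max}L+K_{\min}\sqrt{\min(\beta K_sK_r,\ nL)}\Big\}.
\end{equation}
\end{thm}

\begin{rem}[Comparison with DiGoF]
With $\rho=1$, condition \eqref{eq:qing} gives $\Lambda/(K_sK_r)\to\infty$. So Theorem \ref{thm:main} covers every model in Theorem 3 of \citet{qing25}, with no hypothesis on a clustering routine. For $K_s=n^{0.45}$, $K_r=n^{0.25}$ and $\beta=O(1)$, condition \eqref{eq:qing} needs $\Lambda\gg n^{0.9}$, the global spectral threshold is $n^{0.7}$, and \eqref{eq:main} needs $\Lambda\ge Cn^{0.6}$. Also, $K_{\max}$ may be as large as $n/L^4$, compared with $o(\sqrt{n/L})$ in \eqref{eq:qing}.
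\end{rem}

\section{Lower bounds}
This section shows that the terms of \eqref{eq:main} are needed. Fix integers $k_s,k_r$ and reals $b,\rho,\delta$, all depending on $n$, with
\begin{equation}\label{eq:range}
\max(16,2\log_2k_s)\le k_r\le k_s\le n\rho/L^4,\qquad1\le b\le k_s/k_r,\qquad0<8\delta\le\rho\le1.
\end{equation}
Put $\Lambda_0=n\delta^2/\rho$. Let $\mathcal C$ be the class of ScBMs that satisfy Assumption \ref{a2} with $c_0=1/6$, have all entries of $B$ in $[\rho/4,3\rho/4]$, and obey
\[
K_s\ge K_r,\qquad K_s\in[k_s/2,k_s],\qquad K_r\in[k_r/2,k_r],\qquad\beta\le4b,\qquad\delta_n\ge\delta.
\]
Assumption \ref{a1} holds on $\mathcal C$.

\subsection{Low-degree tests}
A polynomial $f$ in the entries of $A$ \emph{strongly separates} two laws $\PP$ and $\QQ$ if both of its standard deviations are $o(|\EE_\PP f-\EE_\QQ f|)$. Failure of strong separation at some degree $D\gg\log n$ is the usual evidence that no efficient test exists \citep{rush,skeja}. It is not an unconditional proof of hardness.

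\begin{thm}\label{thm:ld}
Under \eqref{eq:range}, there are mixtures $\PP$ and $\QQ$ of ScBMs with the following properties.
\begin{enumerate}
\item They put weight $1-o(1)$ on members of $\mathcal C$ with community numbers $(k_s,k_r)$ and $(k_s-2,k_r-2)$, respectively.
\item If $D\ge1$ and
\[
\vartheta:=2^{16}\Lambda_0^2\Big(\frac1{bk_sk_r}+\frac{D^7}n\Big)\Big(\frac1{k_r^2}+\frac{D^7}n\Big)\le\frac12,
\]
then every polynomial $f$ of degree at most $D$ satisfies $|\EE_\PP f-\EE_\QQ f|\le2\vartheta\sqrt{\operatorname{Var}_\QQ f}$.
\end{enumerate}
\end{thm}

Any estimator that is uniformly consistent on $\mathcal C$ distinguishes $\PP$ from $\QQ$. The theorem has three consequences.
\begin{itemize}
\item Let $bk_sk_r\le n^{1-\epsilon}$. If $\Lambda_0\le2^{-10}k_r\sqrt{bk_sk_r}$, strong separation fails up to degree $n^{\epsilon/7}$. This matches \eqref{eq:main} up to a constant whenever $bk_r^3\ge k_sL^2$. For $b=1$, the threshold has the exact order $K_{\max}^{1/2}K_{\min}^{3/2}$.
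\item Taking $b=k_s/k_r$, with $k_s^2\le n^{1-\epsilon}$, gives a threshold of order $K_sK_r$. Thus the first bound in \eqref{eq:main} is the right one under Assumption \ref{a2} alone.
\item For $k_r\le\sqrt n$, we always have $\vartheta\le2^{18}D^{14}\Lambda_0^2/(k_r^2\min(bk_sk_r,n))$. At polylogarithmic degree, this matches the last term of \eqref{eq:main} up to logarithms. For $k_r>\sqrt n$, we have $\vartheta\le2^{18}D^{14}\Lambda_0^2/n^2$, so $\Lambda_0$ must be within logarithms of its trivial upper bound $n$.
\end{itemize}

\subsection{Arbitrary estimators}
\begin{thm}\label{thm:it}
Assume \eqref{eq:range} and put $d=\lfloor\log_2k_r\rfloor-1$. If $\Lambda_0\le k_sn^{-2/d}/8$, then every estimator $\tilde K_r$ satisfies $\sup_{\mathcal C}\PP(\tilde K_r\ne K_r)\ge1/2-o(1)$.
\end{thm}
If $k_r\ge n^y$ for a fixed $y>0$, the factor $n^{-2/d}$ is bounded below, so $\Lambda$ must be at least of order $K_{\max}$. Theorems \ref{thm:main}--\ref{thm:it} together identify the exponent \eqref{eq:exp}.

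\section{Conclusion}
The two community numbers enter the difficulty of counting in different ways. For comparable community sizes and polynomially many communities, and up to logarithms, the threshold for $\Lambda$ has three regimes. It is $K_{\max}$ when $K_{\min}^3\le K_{\max}$ and $K_{\max}\le n^{3/4}$, or when $K_{\min}\sqrt n\le K_{\max}$. Otherwise it is $K_{\max}^{1/2}K_{\min}^{3/2}$ when $K_sK_r\le n$, and $K_{\min}\sqrt n$ when $K_sK_r>n$. One polynomial-time estimator attains all three. Optimality is unconditional in the first regime and holds in the low-degree sense in the other two.

Several questions remain. The first and third regimes have logarithmic gaps. In sparse networks, the bound $\rho$ is an input. Our constants were chosen to simplify the proofs, and we have not studied finite-sample performance. Degree-corrected models are also left open.

\appendix
\section{Proofs for the estimator}\label{app:A}
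Every community has at least $c_0L^4$ nodes, and $f_t\ge c/L^2$. By Chernoff's bound, outside an event of probability $e^{-cL^2}$, every community has at least a fraction $f_t/2$ of its nodes in $I_t$, for every $t$. We fix such folds. Each community then has at least three nodes in each fold, a quarter of its nodes in $I_0$, and a quarter outside $I_0$.

Define $\mu_k\in\mathbb R^n$ by $\mu_k(j)=B(k,g^r(j))\mathbf 1\{j\notin I_0\}$. Then
\begin{equation}\label{eq:sep}
\|\mu_k-\mu_l\|\ge\Delta_0:=\Delta/2\qquad(k\ne l).
\end{equation}
Let $M$ have rows $M_i=\mu_{g^s(i)}$, and put $E=X-M$ and $Z=X-\EE X$. The entries of $Z$ are independent, centered and bounded by $1$, with variances at most $\rho$. The matrix $E-Z$ is diagonal and has norm at most $\rho$. Write $m=c_0n/K_s$, and let $\off(\cdot)$ set the diagonal of a matrix to zero.

Let $\W$ be the $K_r$-dimensional space of vectors that vanish on $I_0$ and are constant on the rest of each receiver community. It contains every $\mu_k$. For $w\in\W$, we have $\|w\|_\infty^2\le4K_r\|w\|^2/(c_0n)$. Also $|J_V|\le2500L^2/\rho$, since $\sum_j\|P_Ve_j\|^2=\dim V$. By Assumption \ref{a1}, for every $V$ and every $w\in\W$,
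\begin{equation}\label{eq:trim}
|w|_V\ge\|P_Vw\|-\sqrt{|J_V|}\,\|w\|_\infty\ge\|P_Vw\|-\frac CL\sqrt{\frac{K_r}{K_{\max}}}\,\|w\|.
\end{equation}
Lemmas \ref{lem:row}--\ref{lem:step} are stated and proved in \ref{app:lemmas}.

\begin{proof}[Proof of Theorem \ref{thm:null}]
The family $\mathcal V_t$ depends only on rows in folds with index greater than $t$. So it is independent of the rows in $I_t$. Apply Lemma \ref{lem:row} with $\lambda=6L$, and take a union bound over $n$ rows and at most $n^2$ subspaces. With probability at least $1-n^{-3}$,
\begin{equation}\label{eq:fresh}
\|E_i\|_t\le1\qquad\text{for all $t$ and all $i\in I_t$}.
\end{equation}
If $i,j\in I_0$ share a sender community, this gives $\|X_i-X_j\|_0\le2$. Lemma \ref{lem:inner} gives $\psi(i,j)\le2\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
If $\Delta^2\ge C_0\xi$ with $C_0>32$, then Lemma \ref{lem:inner} and \eqref{eq:sep} give $\psi(i,j)\ge\Delta^2/8-2\xi>2\xi$. Assume from now on the first condition of the theorem. Define
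\[
\mathcal N_t(k,a)=\{l\in[K_s]:\|\mu_k-\mu_l\|_t\le a\}.
\]
We prove by downward induction that, for $t=t_*,\dots,1$,
\begin{equation}\tag{$H_t$}
|\mathcal N_t(k,4t+4)|\le64^t\kappa\qquad\text{for all }k.
\end{equation}
We then deduce from $(H_1)$ that $\mathcal N_0(k,4)=\{k\}$ for all $k$. With \eqref{eq:fresh}, this gives $\|X_i-X_j\|_0>2$ for nodes of $I_0$ in different communities, as required.

\textbf{Step 1: The good event.} Put $\bar m=\beta n/K_s$. Let $\bar S_{t,k}$ be the set of nodes of $I_t$ whose community lies in $\mathcal N_t(k,4t+4)$. This set is determined by $\mathcal V_t$, so it is independent of the rows in $I_t$. Apply Lemma \ref{lem:matrix} to it conditionally, with $s=\max(|\bar S_{t,k}|,64^t\kappa\bar m)$. This is allowed because $\kappa\ge K_r$ and $\bar m\ge L^4/\rho$. With probability $1-O(n^{-3})$, the resulting bounds hold for all $t$ and $k$, together with \eqref{eq:fresh}, Lemma \ref{lem:inner} and $\|E\|^2\le Cn\rho$. The rest of the proof is deterministic.

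\textbf{Step 2: The local Gram matrix.} The claim $(H_{t_*})$ holds because $64^{t_*}\ge n$. Assume $(H_t)$. If $t\ge2$, we may also assume
\begin{equation}\label{eq:nontrivial}
64^{t-1}\kappa<K_s,
\end{equation}
since otherwise $(H_{t-1})$ is trivial. Fix $k$, choose $i\in I_t$ in community $k$, and let $S$ be its neighborhood in Algorithm \ref{alg:learn}. By \eqref{eq:fresh}, $S$ contains every node of $I_t$ whose community lies in $\mathcal N_t(k,4t)$, and $S\subseteq\bar S_{t,k}$. By $(H_t)$, the definition of $\beta$ and $64^t\kappa\ge K_r$, we have $|\bar S_{t,k}|\le64^t\kappa\bar m$.

Since $M_SP_\W=M_S$,
\[
G(S,S)-X_SP_\W X_S^\top=\off(E_SE_S^\top)-E_SP_\W E_S^\top+\operatorname{diag}\big(G(j,j)-\|M_j\|^2-2\langle M_j,E_j\rangle\big)_{j\in S}.
\]
The norms of the first two terms can only increase when $S$ is replaced by $\bar S_{t,k}$. The last term has norm at most $7\xi\le C\rho\sqrt{n\bar m}$. Hence Lemma \ref{lem:step} applies with
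\[
\tau=8^t\tau_0,\qquad\tau_0=C_1\rho\sqrt{n\kappa\bar m},
\]
where $C_1\ge1$ does not depend on $C_0$. It provides a subspace $V\in\mathcal V_{t-1}$ of dimension at most $K_r$, and a projection $\Pi$. Choose $C_0$ so large that
\[
\eta:=\frac{\tau_0}{m\Delta_0^2}=\frac{4C_1\rho\sqrt{\beta K_s\kappa}}{c_0\Delta^2}\le2^{-16}.
\]

\textbf{Step 3: Few communities are missed.} Call $l\in\mathcal N_t(k,4t)$ \emph{missed} if $\|(I-\Pi)\mu_l\|>\Delta_0/4$. Since $f_t\ge8^{-t}$, such a community contributes at least $8^{-t}m/2$ identical rows to $M_S(I-\Pi)$. This matrix has rank at most $K_r$ and squared norm at most $12\tau$. Its squared Frobenius norm is therefore at most $12K_r\tau$, and the number of missed communities is at most
\begin{equation}\label{eq:missed}
\frac{12K_r8^t\tau_0}{8^{-t}m\Delta_0^2/32}=384\,\eta\,64^tK_r\le\tfrac12\,64^{t-1}\kappa .
\end{equation}
When $t=1$, no community is missed. Indeed, the identical rows of one missed community would give $\|M_S(I-\Pi)\|^2>m\Delta_0^2/256$, whereas $12\tau=96\eta m\Delta_0^2<m\Delta_0^2/256$.

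\textbf{Step 4: The other communities are separated.} Let $l\ne l'$ in $\mathcal N_t(k,4t)$ both be not missed, and put $w=\mu_l-\mu_{l'}$. Then $\|\Pi w\|\ge\|w\|-\Delta_0/2\ge\|w\|/2$. Since $\tau/(n\rho)\ge8^t\sqrt{\kappa/K_s}$, Lemma \ref{lem:step} gives
\[
\|P_Vw\|^2\ge c\theta\|w\|^2,\qquad\theta=\min\{1,\ 8^t\sqrt{\kappa/K_s}\}.
\]
We have $\theta\ge K_r/K_s$, so \eqref{eq:trim} yields $|w|_V^2\ge c\theta\Delta^2$ for large $n$, with a smaller $c$.

Next, $\theta\Delta^2\ge C_08^{t-1}\rho\kappa$. If $\theta<1$, this follows from $\Delta^2\ge C_0\rho\sqrt{K_s\kappa}$. If $\theta=1$ and $t\ge2$, it follows from the same bound and \eqref{eq:nontrivial}. If $\theta=1$ and $t=1$, it follows from $\Delta^2\ge C_0\rho\kappa$. As $R(\dim V,6L)^2\le96\rho\kappa$, we get
\[
\|w\|_{t-1}^2\ge cC_08^{t-1}>(8t)^2
\]
for all $t\ge1$, provided $C_0$ is large.

\textbf{Step 5: Conclusion.} The set $\mathcal N_{t-1}(k,4t)$ is contained in $\mathcal N_t(k,4t)$, because $\mathcal V_t\subseteq\mathcal V_{t-1}$. Its diameter in $\|\cdot\|_{t-1}$ is at most $8t$. By Step 4, at most one of its members is not missed. For $t\ge2$, \eqref{eq:missed} bounds its size by $1+64^{t-1}\kappa/2\le64^{t-1}\kappa$, which is $(H_{t-1})$. For $t=1$, nothing is missed, so $\mathcal N_0(k,4)=\{k\}$.
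\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The matrix $A^\top$ is an ScBM with the two sides exchanged. So it suffices to prove three statements, each with probability $1-O(n^{-3})$. First, $N_1(A),N_3(A)\le K_s$ and $N_2(A)\le K_r$. Second, $N_3(A)=K_s$ if $\Lambda\ge C_*K_sK_r$. Third, $N_1(A)=K_s$ and $N_2(A)=K_r$ if $K_s\ge K_r$ and $\Lambda$ is at least $C_*$ times the second expression in \eqref{eq:main}.

\textbf{Part 1: No overestimation.} By Theorem \ref{thm:null}, each sender community meets $I_0$ in a clique of the first graph. Hence $N_1(A)\le K_s$.

The components $\Gamma$ depend only on $X$, which is independent of $A(I_0,I_0)$. Given $X$, the sum in \eqref{eq:transfer} has at most $2|\Gamma|$ independent terms, each of variance at most $\rho$. By Bernstein's inequality, it is within $\sqrt{24\rho|\Gamma|L}+4L$ of its mean, except with probability $2n^{-6}$. Take a union bound over $(\Gamma,j,j')$. The mean is zero when $g^r(j)=g^r(j')$, so $N_2(A)\le K_r$.

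For the global count, fix $d$ and $h$, and call $i\in I_0$ \emph{typical} if $|E_i|_V\le R$. The rows in $I_0$ are independent of each other and of $V$. By Lemma \ref{lem:row}, the probability that at least $h$ of them are not typical is at most
\[
\binom nh\Big(\frac h{en}\Big)^{6h}\le\Big(\frac h{en}\Big)^{5h}\le n^{-5}.
\]
So we may assume that, for all $d$ and $h$, fewer than $h$ nodes are not typical. Each core node $i$ is then within $2R$ of a typical node. We can therefore give it a label $k$ with $|X_i-\mu_k|_V\le3R$. Core nodes with the same label are joined, so $N_3(A)\le K_s$.

\textbf{Part 2: The first condition.} Take $d=K_{\min}$ and $h=\lfloor m/8\rfloor$. Then $R^2\le C\rho K_s$. Let $S=[n]\setminus I_0$. Since $M_S$ has rank at most $d$, Weyl's inequality and Lemma \ref{lem:matrix} give
\[
\|M_S(I-P_V)\|\le\sigma_{d+1}(X_S)+\|E\|\le2\|E\|\le C\sqrt{n\rho}.
\]
Each $\mu_k$ occurs at least $m/4$ times among the rows of $M_S$. Hence $\|(I-P_V)\mu_k\|^2\le C\rho K_s$. By \eqref{eq:Delta} and \eqref{eq:sep}, $\|\mu_k-\mu_l\|^2\ge c_0C_*\rho K_s/4$ for $k\ne l$. For large $C_*$, \eqref{eq:trim} now gives $|\mu_k-\mu_l|_V>12R$. So the label of a core node is unique, and core nodes with different labels are not joined. Each community has at least $m/4-h\ge h$ typical nodes, and these are core nodes carrying its label. Thus $N_3(A)=K_s$.

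\textbf{Part 3: The second condition.} Let $K_s\ge K_r$. We check the hypothesis of Theorem \ref{thm:power}. If $\beta K_sK_r\le nL$, then \eqref{eq:Delta} gives
\[
\Delta^2\ge c_0C_*\rho H,\qquad H=K_sL/K_r+\sqrt{\beta K_sK_r}.
\]
Clearly $\kappa\le H$. We also have $\sqrt{\beta K_s\kappa}\le\sqrt2H$. This is immediate if $L\le K_r$. If $L>K_r$, it follows from $\beta\le K_s/K_r$, which gives $\sqrt{\beta K_sL}\le K_sL/K_r$.

If instead $\beta K_sK_r>nL$, then $\Delta^2\ge c_0C_*\rho\sqrt{nL}$. Here $n\rho\ge\Lambda\ge\sqrt{nL}$, so $\xi\le10\rho\sqrt{nL}$.

In both cases, Theorems \ref{thm:null} and \ref{thm:power} apply for large $C_*$. The components $\Gamma$ are then exactly the sender communities restricted to $I_0$, and $N_1(A)=K_s$.

Finally, let $j,j'\in I_0$ have different receiver labels. For some $\Gamma$, the sum in \eqref{eq:transfer} has mean at least $(|\Gamma|-2)\delta_n$ in absolute value. Moreover,
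\[
|\Gamma|\delta_n\ge|\Gamma|\delta_n^2/\rho\ge c_0\Lambda/(4K_s)\ge c_0C_*L/4 .
\]
For large $C_*$, the absolute mean therefore exceeds $10(\sqrt{\rho|\Gamma|L}+L)$. By the deviation bound in Part 1, $j$ and $j'$ are not joined. Hence $N_2(A)=K_r$.
\end{proof}

\subsection{Useful lemmas}\label{app:lemmas}
\begin{lem}\label{lem:row}
For a fixed subspace $V$ of dimension $d$, a node $i$ and $0<\lambda\le12L$, we have $\PP(|E_i|_V>R(d,\lambda))\le e^{-\lambda}$.
\end{lem}
\begin{proof}
We use Talagrand's inequality in the form of \citet[Theorem 1.1]{klein}. Let $\zeta_j$ be independent centered vectors with $\|\zeta_j\|\le a$ and $\sum_j\EE\langle y,\zeta_j\rangle^2\le\sigma^2$ for all unit $y$. Then $Y=\|\sum_j\zeta_j\|$ satisfies
\[
\PP(Y\ge\EE Y+x)\le\exp\Big(-\frac{x^2}{2(\sigma^2+2a\EE Y)+3ax}\Big).
\]
In particular, $Y\le2\EE Y+\sigma\sqrt{2\lambda}+4a\lambda$ with probability at least $1-e^{-\lambda}$.

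Take $\zeta_j=Z(i,j)P_Ve_j$ for $j\notin J_V$. Then $Y=|Z_i|_V$ and $\EE Y\le\sqrt{\rho d}$, and we may use $\sigma^2=\rho$ and $a=\sqrt{\rho d}/(50L)$. Since $|E_i-Z_i|_V\le a$, we obtain $|E_i|_V\le3\sqrt{\rho d}+\sqrt{2\rho\lambda}\le R(d,\lambda)$.
\end{proof}

\begin{lem}\label{lem:inner}
With probability $1-O(n^{-4})$, the following hold for all distinct $i,j$ in a common fold:
\[
|\langle M_i,E_i\rangle|\le\xi,\qquad\big|G(i,i)-\|M_i\|^2\big|\le5\xi,\qquad\psi(i,j)\ge\tfrac12\|M_i-M_j\|^2-2\xi,
\]
and $\psi(i,j)\le2\xi$ if $g^s(i)=g^s(j)$.
\end{lem}
\begin{proof}
For $i\ne j$, $\langle X_i,X_j\rangle$ is a sum of independent Bernoulli variables with total variance at most $n\rho^2$. Its mean is within $2\rho^2$ of $\langle M_i,M_j\rangle$. Similarly, $\langle M_i,E_i\rangle$ has variance at most $n\rho^3$, and its mean is at most $\rho^2$ in absolute value. Bernstein's inequality and a union bound give the first claim, together with $|\langle X_i,X_j\rangle-\langle M_i,M_j\rangle|\le\xi$ for all $i\ne j$. Therefore $\psi(i,j)$ is within $2\xi$ of $\max_u|\langle M_i-M_j,M_u\rangle|$. This proves the last claim.

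Every community has three nodes in each fold, so $u$ may be taken in the community of $i$ or in that of $j$. The two resulting inner products differ by $\|M_i-M_j\|^2$, which proves the third claim. For the second, note that $\psi(i,i')\le2\xi$ by minimality. Taking $u$ in the community of $i$ gives $|\langle M_i-M_{i'},M_i\rangle|\le4\xi$. Finally, $G(i,i)$ is within $\xi$ of $\langle M_i,M_{i'}\rangle$.
\end{proof}

\begin{lem}\label{lem:matrix}
With probability $1-O(n^{-6})$, $\|E\|^2\le Cn\rho$. For a fixed set $S$ and any $s\ge\max(|S|,K_r,L^4/\rho)$, with probability $1-O(n^{-6})$,
\[
\|E_SP_\W\|^2+\|\off(E_SE_S^\top)\|\le C\rho\sqrt{ns}.
\]
\end{lem}
\begin{proof}
We may assume $s\le n$. We use the sharp matrix concentration theorem of \citet[Section 2.3]{bvh}, applied to the self-adjoint dilation, in the following form. Let $Y$ be a sum of independent centered $n\times n$ matrices of norm at most $1$. Suppose that $\|\EE YY^\top\|,\|\EE Y^\top Y\|\le\sigma^2$, and that the covariance matrix of the entries of $Y$ has norm at most $v^2$. Then, with probability at least $1-4ne^{-x}$,
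\[
\|Y\|\le C\big(\sigma+\sqrt{v\sigma}\,L^{3/4}+v\sqrt x+\sigma^{2/3}x^{2/3}+x\big).
\]
Let $P$ be a fixed orthogonal projection of rank at most $s$, and take $Y=\sum_{i\in S}\sum_jZ(i,j)e_i(Pe_j)^\top$. We can use $\sigma^2=\rho s\ge L^4$ and $v^2=\rho\le1$. With $x=7L$, this gives
\begin{equation}\label{eq:ZP}
\|Z_SP\|\le C\sqrt{\rho s}\qquad\text{with probability }1-O(n^{-6}).
\end{equation}
The choice $P=P_\W$ bounds $\|Z_SP_\W\|$. The choice $S=[n]$, $s=n$, $P=I$ gives $\|Z\|\le C\sqrt{n\rho}$.

Next we use the decoupling inequality of \citet[Theorem 1]{delapena}. For independent variables $Z_i$, an independent copy $(Z_i')$, and Banach-valued kernels $F_{ij}$, it states that
\[
\PP\Big(\Big\|\sum_{i\ne j}F_{ij}(Z_i,Z_j)\Big\|\ge x\Big)\le C\,\PP\Big(C\Big\|\sum_{i\ne j}F_{ij}(Z_i,Z_j')\Big\|\ge x\Big).
\]
Take $F_{ij}(z,z')=\langle z,z'\rangle e_ie_j^\top$ for $i,j\in S$. Let $P'$ project onto the row space of $Z_S'$. Then
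\[
\|\off(Z_SZ_S'^\top)\|\le2\|Z_SP'\|\,\|Z'\|\le C\rho\sqrt{ns}
\]
with probability $1-O(n^{-6})$, by \eqref{eq:ZP} applied conditionally on $Z'$. This proves the lemma with $Z$ in place of $E$. Since $\|E-Z\|\le\rho$, passing to $E$ changes $\|Z\|$ and $\|Z_SP_\W\|$ by at most $\rho$. It changes the off-diagonal term by at most $4\rho\|Z\|+2\rho^2\le C\rho\sqrt n$.
\end{proof}

\begin{lem}\label{lem:step}
Suppose that $\|G(S,S)-X_SP_\W X_S^\top\|\le\tau$ and $\|E_SP_\W\|^2\le\tau$. Let $U$ hold the top $\min(K_r,|S|)$ eigenvectors of $G(S,S)$, and let $V$ be the column space of $X_S^\top U$. Then there is an orthogonal projection $\Pi$ such that
\[
\|M_S(I-\Pi)\|^2\le12\tau,\qquad\|P_Vw\|^2\ge\frac{\|\Pi w\|^2}{1+\|E\|^2/\tau}\quad\text{for all }w\in\W .
\]
\end{lem}
\begin{proof}
Put $Y=X_SP_\W$, which has rank at most $K_r$. By Weyl's inequality, the eigenvalues of $G(S,S)$ beyond the first $K_r$ are at most $\tau$. A unit vector $x$ orthogonal to the columns of $U$ therefore has $\|Y^\top x\|^2\le x^\top G(S,S)x+\tau\le2\tau$.

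Let $F=U^\top Y$, and let $\Pi$ project onto the right singular vectors of $F$ with singular value at least $\sqrt\tau$. From
\[
M_S=UF+(I-UU^\top)Y-E_SP_\W
\]
we get $\|M_S(I-\Pi)\|\le(2+\sqrt2)\sqrt\tau$. This proves the first claim.

Now let $w\in\W$ with $\Pi w\ne0$. Choose $x$ with $F^\top x=\Pi w$ and $\|x\|\le\|\Pi w\|/\sqrt\tau$. The vector $v=X_S^\top Ux$ lies in $V$ and satisfies
\[
P_\W v=\Pi w,\qquad(I-P_\W)v=(I-P_\W)E_S^\top Ux.
\]
Hence $\langle v,w\rangle=\|\Pi w\|^2$ and $\|v\|^2\le\|\Pi w\|^2(1+\|E\|^2/\tau)$. The second claim follows from $\|P_Vw\|\ge\langle v,w\rangle/\|v\|$.
\end{proof}

\section{Proofs of the lower bounds}
Both proofs specify a \emph{hidden block} and complete it to an ScBM in the same way. The block has $n_1\le n/2$ hidden senders and $n_2=\lfloor n/2\rfloor$ hidden receivers. We take these two node sets disjoint, so the block avoids the diagonal. Its edge probabilities lie in $[\rho/2-\delta,\rho/2+\delta]$. Under $\PP$, it has $a_s$ sender types and $a_r$ receiver types, where $a_s\le a_r\le k_r/2$.

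Split the other senders as evenly as possible into $u=k_s-a_s$ communities, and the other receivers into $v=k_r-a_r$ communities. By \eqref{eq:range}, $v\le u\le2^v$. So there is a binary $u\times v$ matrix with distinct rows that include all $v$ unit vectors, and its columns are also distinct. Use it as the block matrix between these communities, with $0$ replaced by $\rho/4$ and $1$ by $3\rho/4$. Give probability $\rho/4$ to all edges with exactly one hidden end.

This completion is the same under $\PP$ and $\QQ$, and its edges are independent of the hidden block. Each added community is separated from every other community on its side by at least $\rho/8\ge\delta$. For large $n$, added sender communities have sizes in $[n/(3k_s),3n/k_s]$, and added receiver communities have at least $n/(3k_r)$ nodes.

\begin{proof}[Proof of Theorem \ref{thm:ld}]
Step 2 is the moment recursion of \citet{rush}, which builds on \citet{schramm}. We include its short proof.

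\textbf{Step 1: The two laws.} Let
\[
K=\lfloor k_r/8\rfloor,\qquad n_1=\Big\lfloor\frac{bk_rn}{2k_s}\Big\rfloor,\qquad\pi_1=\frac1{b(K+1)},\qquad\pi_2=\frac1{K+1}.
\]
Each hidden node $i$ independently receives a uniform sign $\varepsilon_i$ and an independent color $z_i\in\{0,\dots,K\}$. Each nonzero color has probability $\pi_1$ for a sender and $\pi_2$ for a receiver. The edge $e=(i,j)$ has probability $\rho/2+x_e$, where
\[
x_e=\delta\varepsilon_i\varepsilon_j\mathbf 1\{z_i=z_j\ge1\}\ \text{ under }\PP,\qquad
x_e=\delta\varepsilon_i\varepsilon_j\mathbf 1\{z_i=z_j\ge2\}\ \text{ under }\QQ .
\]
Under $\PP$, each side has $a_s=a_r=2K+1$ types: color $0$ and the $2K$ signed colors. Under $\QQ$, colors $0$ and $1$ merge, leaving $2K-1$ types.

Each sender type has expected size at least $n/k_s\ge L^4$, and each receiver type at least $n/k_r$. By Chernoff's bound, all types have at least a third of these sizes with probability $1-o(1)$. On that event, distinct types are separated by at least $\delta$, and Assumption \ref{a2} holds with $c_0=1/6$. The $K_r$ largest sender communities contain at most $n_1+3K_rn/k_s$ nodes, so $\beta\le b+3\le4b$. This proves the first assertion.

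\textbf{Step 2: Reduction to a sum over graphs.} For a set $\alpha$ of edges of the hidden block, put $p_\alpha=\EE_\PP\prod_{e\in\alpha}x_e$ and $q_\alpha=\EE_\QQ\prod_{e\in\alpha}x_e$. Define $r_\alpha$ recursively by
\begin{equation}\label{eq:rec}
\sum_{\omega\subseteq\alpha}r_\omega q_{\alpha\setminus\omega}=p_\alpha,
\end{equation}
so that $r_\emptyset=1$. Under $\QQ$, let $\sigma_e^2\ge\rho/8$ be the variance of $A_e$ given $x$, and define
\[
\phi=\sum_{1\le|\omega|\le D}r_\omega\prod_{e\in\omega}\frac{A_e-\rho/2-x_e}{\sigma_e^2}.
\]
Conditioning on $x$ shows that $\EE_\QQ\phi=0$ and that, for $|\alpha|\le D$,
\[
\EE_\QQ\Big[\phi\prod_{e\in\alpha}(A_e-\rho/2)\Big]=\sum_{\emptyset\ne\omega\subseteq\alpha}r_\omega q_{\alpha\setminus\omega}=p_\alpha-q_\alpha .
\]
These products span the polynomials of degree at most $D$ in the hidden block. The other edges are independent of the block and have the same law under $\PP$ and $\QQ$. Hence $\EE_\PP f-\EE_\QQ f=\EE_\QQ[f\phi]$ for every $f$ of degree at most $D$. By the Cauchy--Schwarz inequality, it suffices to show $\EE_\QQ\phi^2\le4\vartheta^2$.

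View $\alpha$ as a bipartite graph without isolated vertices. Both $p$ and $q$ factor over connected components, and by induction in \eqref{eq:rec} so does $r$. The terms of $\phi$ are orthogonal given $x$. Therefore
\begin{equation}\label{eq:phi}
\EE_\QQ\phi^2\le\sum_{1\le|\alpha|\le D}r_\alpha^2(8/\rho)^{|\alpha|}\le e^\Sigma-1,\qquad
\Sigma=\sum_{\substack{\alpha\text{ connected}\\1\le|\alpha|\le D}}r_\alpha^2(8/\rho)^{|\alpha|}.
\end{equation}

\textbf{Step 3: Bounding $r_\alpha$.} Call a graph even if all its degrees are even. Because of the signs, $p_\alpha=q_\alpha=0$ unless $\alpha$ is even. An even graph with $v_1$ senders, $v_2$ receivers and $\nu$ components has
\[
p_\alpha=\delta^{|\alpha|}K^\nu\pi_1^{v_1}\pi_2^{v_2},\qquad q_\alpha=(1-1/K)^\nu p_\alpha .
\]
Iterating \eqref{eq:rec} gives, for $\alpha\ne\emptyset$,
\[
r_\alpha=\sum_{k\ge0}(-1)^k\sum_{(\alpha_0,\dots,\alpha_k)}(p_{\alpha_0}-q_{\alpha_0})\,q_{\alpha_1}\cdots q_{\alpha_k},
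\]
where the inner sum runs over ordered partitions of $\alpha$ into nonempty parts. A term vanishes unless all its parts are even. In particular, $r_\alpha=0$ unless $\alpha$ is even.

Let $\alpha$ be connected and even, with $2\ell\le D$ edges, $v_1$ senders and $v_2$ receivers. Fix a spanning tree. It omits $\gamma$ edges, where
\[
\gamma-1=(\ell-v_1)+(\ell-v_2).
\]
Every component of every even part contains a cycle, and hence an omitted edge. So there are at most $\gamma$ such components in total. An even subgraph is determined by the omitted edges it contains. Hence there are at most $\gamma^\gamma$ nonzero terms.

Consider one of them, with $\nu\le\gamma$ components in total. Since $\alpha$ is connected, these components can be ordered so that each one after the first shares a vertex with an earlier one. The product $p_{\alpha_0}\cdots p_{\alpha_k}$ thus has at least $\nu-1$ repeated vertex factors, each at most $1/K$. It is therefore at most $K\delta^{2\ell}\pi_1^{v_1}\pi_2^{v_2}$. Also $0\le p_{\alpha_0}-q_{\alpha_0}\le(\gamma/K)p_{\alpha_0}$. Consequently
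\[
|r_\alpha|\le\gamma^{\gamma+1}\delta^{2\ell}\pi_1^{v_1}\pi_2^{v_2}\le D^{3(\gamma-1)}\delta^{2\ell}\pi_1^{v_1}\pi_2^{v_2}.
\]
The last step is an equality for $\gamma=1$. For $\gamma\ge2$, it uses $\gamma\le D$ and $\gamma+1\le3(\gamma-1)$.

\textbf{Step 4: Summation.} A connected even graph is determined by an Euler circuit $(i_1,j_1,\dots,i_\ell,j_\ell)$, with $\ell\ge2$. Each entry of the sender sequence is either new, with at most $n_1$ choices, or repeated, with at most $D$ choices. Writing $v_1$ for the number of distinct entries, we get
\[
\sum_{i_1,\dots,i_\ell}\pi_1^{2v_1}D^{6(\ell-v_1)}\le(n_1\pi_1^2+D^7)^\ell .
\]
The same bound holds for receivers, with $n_2$ and $\pi_2$. Since $n_1\pi_1^2\le32n/(bk_sk_r)$ and $n_2\pi_2^2\le32n/k_r^2$,
\[
\Sigma\le\sum_{\ell\ge2}\Big[\Big(\frac{8\delta^2}\rho\Big)^2(n_1\pi_1^2+D^7)(n_2\pi_2^2+D^7)\Big]^\ell\le\sum_{\ell\ge2}\vartheta^\ell\le2\vartheta^2 .
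\]
As $2\vartheta^2\le1/2$, \eqref{eq:phi} gives $\EE_\QQ\phi^2\le4\vartheta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:it}]
We use the standard parity construction for matching moments. By \eqref{eq:range}, $d\ge3$ and $2^d\le k_r/2$. The hidden senders form $a_s=d$ fixed communities, each of size $m_1=\lfloor n/k_s\rfloor$. Each hidden receiver independently draws a type $\zeta\in\{\pm1\}^d$. Its edges from sender community $k$ then have probability $\rho/2+\delta\zeta_k$. Under $\PP$, the type is uniform on the cube, so $a_r=2^d$. Under $\QQ$, it is uniform on $\{\zeta:\prod_k\zeta_k=1\}$.

Distinct receiver types are separated by $2\delta$. Since $d\ge3$, any two hidden sender communities differ by $2\delta$ on some type with $\prod_k\zeta_k=1$. Also $\beta\le3$. By Chernoff's bound, the completed model lies in $\mathcal C$ with probability $1-o(1)$. It has $K_r=k_r$ under $\PP$ and $K_r=k_r-2^{d-1}$ under $\QQ$.

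Let $f_\pm$ be the mass function of $m_1$ independent $\mathrm{Bernoulli}(\rho/2\pm\delta)$ variables, and write $f_\pm=\bar f\pm h$. A column of the hidden block has mass function $\bar f^{\otimes d}$ under $\PP$, and $\bar f^{\otimes d}+h^{\otimes d}$ under $\QQ$. The $\chi^2$-divergence for one column is therefore $(\sum h^2/\bar f)^d$. Subadditivity of the squared Hellinger distance gives
\[
\sum\frac{h^2}{\bar f}\le\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le m_1\Big(\frac{4\delta^2}\rho+\frac{4\delta^2}{2-\rho}\Big)\le\frac{8\Lambda_0}{k_s}\le n^{-2/d}.
\]
The columns are independent, so $\chi^2(\QQ\,\|\,\PP)\le(1+n^{-2})^n-1\to0$. Thus the two error probabilities of any test between $\PP$ and $\QQ$ sum to at least $1-o(1)$. Applying this to the test $\mathbf 1\{\tilde K_r=k_r\}$ proves the theorem.
\end{proof}

\end{document}
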